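\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{CHEAPEST PLANS IN THE MUSEUM PASS PROBLEM WITH OVERLAPPING CONSORTIA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When individual, consortium and general passes are all on sale, the same visits can be paid for in several ways. We ask when revenue can be shared so that no museum cares which of the cheapest ways a tourist chooses. We consider rules that are additive over pass holders and give nothing to unvisited museums. If the consortia form a partition, this requirement and a separability condition on prices characterize a new two-stage rule. If they may overlap, the requirement can be met for all prices if and only if the market structure avoids three patterns, on three, four and six museums. The same patterns characterize the set systems containing all singletons whose set cover games have a population monotonic allocation scheme for all costs.
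\end{abstract}

\section{Introduction}

\cite{GZ01,GZ03} asked how a group of museums should share the income from a joint pass. The problem has since been treated as a bankruptcy problem (\citealp{CFG11}) and axiomatically (\citealp{BM15}). \cite{GMS24} added an intermediate level, at which consortia of museums sell passes of their own. In their model the same visits can be bought through different channels. A tourist who wants to see a cathedral and a gallery may buy the city pass, or two tickets, or the church pass and one ticket. Suppose that two of these options are tied as the cheapest. She then pays the same amount and sees the same things with either of them. If the cathedral earns more with one and the gallery with the other, each has a reason to steer her choice, although nothing is gained in total. We ask when revenue can be shared so that this never happens.

We keep the model of \cite{GMS24}, but allow a museum to belong to several consortia, an extension mentioned in their concluding section. A \emph{plan} is a combination of passes used to visit a given set of museums. We retain the axioms of \emph{composition} (awards are additive over pass holders) and \emph{dummy} (an unvisited museum receives nothing), and we add two requirements on plans. \emph{Plan neutrality} says that all the cheapest plans for the same visits lead to the same allocation. \emph{Discount solidarity}, which is stronger, says that no museum gains when a tourist replaces any plan by a cheapest one.

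We first consider consortia that form a partition. None of the four rules of \cite{GMS24} is plan neutral. Indeed, under composition and dummy, plan neutrality contradicts their axiom of consortia consistency (Proposition \ref{prop}). We propose instead the \emph{effective-price rule}, which weighs each consortium by the least amount the tourist would have had to pay for her visits to it without the general pass. It is characterized by composition, dummy, plan neutrality and a separability property that the four earlier rules also have (Theorem \ref{thm1}).

Our main result concerns arbitrary consortia, for which a plan neutral rule need not exist. We show that composition, dummy and plan neutrality are compatible at all prices exactly when the market structure contains none of three patterns, which we call the \emph{triangle}, the \emph{path} and the \emph{clasp} (Theorem \ref{thm2}). On these structures one can also obtain discount solidarity and immunity to the splitting of museums.

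The theorem also answers a question in cost sharing. The cost of a cheapest plan defines a weighted set cover game in which each player can also be served alone. We prove that this game has a population monotonic allocation scheme (\citealp{S90}) at all prices if and only if the same three patterns are absent. The closest earlier result we know is that of \cite{XFD20} for vertex cover games, where each player lies in two sets and all sets cost the same. The triangle and the path come from their work. The clasp cannot occur in their setting, and our main task is to show that there is no further obstruction. We compare the results in more detail in the last section.

Section 2 describes the model, Section 3 the rules and Section 4 the axioms. Section 5 contains the characterizations, and Section 6 some final remarks. The lemmas are proved in Appendix A.

\section{The model with overlapping consortia}

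A \textbf{problem} is a 5-tuple $D=(M,P,N,\pi,C)$, where:
\begin{itemize}
\item $M=\{1,\dots,m\}$ is the set of \textbf{museums}.
\item $P=(P_1,\dots,P_s)$ is the \textbf{market structure}, a list of non-empty subsets of $M$ called \textbf{consortia}. There is one pass for each $\sigma\in\{-m,\dots,s\}$, and it gives access to $P_\sigma$. Here $P_{-i}=\{i\}$ corresponds to the individual pass of museum $i$, and $P_0=M$ to the general pass.
\item $N$ is a finite non-empty set of \textbf{pass holders}. Each $a\in N$ holds one pass $\sigma(a)$.
\item $\pi=(\pi^{-m},\dots,\pi^s)$ is the list of \textbf{prices}, all positive.\footnote{\cite{GMS24} identify the pass of a one-museum consortium with the individual pass of that museum. We do not impose this convention.}
\item $C=(M_a)_{a\in N}$ records \textbf{consumption}: $M_a$ is the non-empty subset of $P_{\sigma(a)}$ visited by $a$.
\end{itemize}
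The revenue is $E=\sum_{a\in N}\pi^{\sigma(a)}$. A \textbf{rule} on a class of problems assigns to each problem $D$ of the class a vector $R(D)\in\mathbb R^M_+$ whose coordinates add up to $E$. We denote by $\mathcal D(M,P)$ the class of all problems with museums $M$ and structure $P$, at any prices. We denote by $\mathcal D^{\rm part}$ the class of all problems whose consortia form a partition of the museums.

As in \cite{GMS24}, a person who buys several passes counts as several pass holders. Accordingly, given $(M,P,\pi)$, a \textbf{plan} for a non-empty set $V\subseteq M$ is a problem in which the sets $M_a$, $a\in N$, form a partition of $V$. Its cost is its revenue. The least cost of a plan for $V$ is
$$
c(V)=\min\Big\{\sum_{\sigma\in I}\pi^\sigma:\ I\subseteq\{-m,\dots,s\},\ V\subseteq\bigcup_{\sigma\in I}P_\sigma\Big\},
$$
and a plan with this cost is \textbf{cheapest}. We call $c$ the \textbf{covering game} of $(M,P,\pi)$.

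A \textbf{population monotonic allocation scheme} (PMAS) of $c$ assigns to each $V\subseteq M$ a vector $x(V)\in\mathbb R^M$, equal to zero outside $V$, such that
$$
\sum_{i\in V}x_i(V)=c(V)\qquad\text{and}\qquad x_i(V)\le x_i(W)\quad\text{whenever } i\in W\subseteq V .
$$

Finally, consider the following three \textbf{patterns}.
\begin{center}
\begin{tabular}{lcl}
\toprule
Pattern & $n$ & Sets\\
\midrule
Triangle & 3 & $\{1,2\},\ \{2,3\},\ \{1,3\}$\\
Path & 4 & $\{1,2\},\ \{2,3\},\ \{3,4\}$\\
Clasp & 6 & $\{1,3\},\ \{1,2,3,4\},\ \{4,6\},\ \{3,4,5,6\}$\\
\bottomrule
\end{tabular}
\end{center}
A structure \emph{contains} a pattern if $n$ distinct museums can be labeled $1,\dots,n$ so that each set of the pattern is the intersection of $\{1,\dots,n\}$ with some consortium. A structure is \textbf{admissible} if it contains none of the three. This can be checked in polynomial time by inspecting the sets of at most six museums.

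\begin{example}\label{ex1}
The following structures are admissible.
\begin{itemize}
\item Any two consortia are disjoint or nested, as in a partition. Each pattern has two sets that are neither.
\item The museums are the nodes of a rooted tree, and each consortium is a route from the root to some node. Of two museums in a common consortium, one then belongs to every consortium of the other. This fails in each pattern.
\item The museums lie along a river, and each consortium is a stretch that starts at one of its two ends. No three consortia are pairwise incomparable, so there is no triangle or path. In a clasp, the first two sets would start at one end and the last two at the other. Museum 3 would be nearer the first end than museum 2, and so the last set would contain 2.
\end{itemize}
In contrast, suppose that there is a pass for each owner and a pass for each district. If two owners both have museums in the same two districts, the structure contains a path.
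\end{example}

\section{Revenue allocation mechanisms}

The four rules of \cite{GMS24} are defined on $\mathcal D^{\rm part}$. They divide each general pass among the visited consortia, either equally or in proportion to consortium prices. They then divide each consortium's part, and each consortium pass, among the visited members, either equally or in proportion to individual prices.

Our first rule uses different weights at the first stage. For $W\subseteq M$, let
$$
\pi^-(W)=\sum_{j\in W}\pi^{-j}\qquad\text{and}\qquad w_t(W)=\min\{\pi^t,\ \pi^-(W\cap P_t)\}.
$$
We call $w_t(W)$ the \emph{effective price} of consortium $t$ for a tourist who visits $W$.

\medskip
\noindent\textbf{Effective-price rule.} For each $D\in\mathcal D^{\rm part}$, each consortium $P_k$ and each $i\in P_k$,
$$
R^*_i(D)=\sum_{a\in N^0_i}\frac{\pi^{-i}}{\pi^-(M_a\cap P_k)}\,\frac{w_k(M_a)}{\sum_{t=1}^s w_t(M_a)}\,\pi^0+\sum_{a\in N^k_i}\frac{\pi^{-i}}{\pi^-(M_a)}\,\pi^k+|N^{-i}_i|\,\pi^{-i},
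$$
where $N^\sigma_i$ is the set of holders of pass $\sigma$ who visit $i$.

\medskip
The second mechanism applies to any structure, provided that a non-negative PMAS $x$ of each covering game is given.

\medskip
\noindent\textbf{Rule induced by $x$.} For each problem $D$ and each $i\in M$,
$$
R^x_i(D)=\sum_{a\in N}\frac{x_i(M_a)}{c(M_a)}\,\pi^{\sigma(a)}.
$$

\begin{example}\label{ex2}
We take the market in Example 1 of \cite{GMS24}. There are three museums with individual prices $1$, $2$ and $3$. The consortia are $P_1=\{1,2\}$ and $P_2=\{3\}$, with $\pi^1=2$ and $\pi^2=3$, and the general pass costs $4$. A tourist who wants to visit $V=\{1,3\}$ must spend $c(V)=4$.

If she buys the individual pass of museum 1 and the pass of $P_2$, all the rules above give $(1,0,3)$. If she buys the general pass, the two earlier rules with an egalitarian first stage give $(2,0,2)$, and the two with a proportional first stage give $(\frac85,0,\frac{12}5)$. Thus museum 1 prefers the general pass and museum 3 prefers the other plan. The effective prices are $w_1(V)=1$ and $w_2(V)=3$, so $R^*$ gives $(1,0,3)$ under both plans.
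\end{example}

\section{Normative framework: Axioms}

The first four axioms are taken from \cite{GMS24}.

\medskip
\noindent\textbf{Composition.} If $D$ and $D'$ have the same $(M,P,\pi)$ and disjoint sets of pass holders, the problem obtained by pooling their pass holders has allocation $R(D)+R(D')$.

\medskip
\noindent\textbf{Dummy.} If no pass holder of $D$ visits $i$, then $R_i(D)=0$.

\medskip
\noindent\textbf{Splitting-proofness of museums.} Let $D'$ arise from $D$ by replacing museum $i$ with museums $i_1,\dots,i_r$ that belong to the same consortia as $i$ and whose individual prices add up to $\pi^{-i}$. Holders of general or consortium passes who visited $i$ now visit all of $i_1,\dots,i_r$. Each individual pass sold for $i$ is replaced by one for each $i_h$. Then $R_j(D')=R_j(D)$ for each $j\in M\setminus\{i\}$.

\medskip
\noindent\textbf{Consortia consistency.} Let $D\in\mathcal D^{\rm part}$ be a problem in which only general passes are sold. Its \emph{reduced problem} replaces the members of each $P_t$ with a single museum, of individual price $\pi^t$, visited by those who visited some member of $P_t$. Then each consortium has the same total award in both problems.

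\medskip
The next two axioms compare plans for the same visits, with the same $(M,P,\pi)$. The first says that the way a tourist breaks a tie does not matter to any museum.

\medskip
\noindent\textbf{Plan neutrality.} If $D$ and $D'$ are cheapest plans for $V$, then $R(D)=R(D')$.

\medskip
The second says that no museum profits, at the expense of the others, from directing a tourist to a cheapest plan. It implies plan neutrality.

\medskip
\noindent\textbf{Discount solidarity.} If $D$ is a cheapest plan for $V$ and $D'$ is any plan for $V$, then $R_i(D)\le R_i(D')$ for each $i\in M$.

\medskip
The last axiom, used only in Theorem \ref{thm1}, says that the proportions in which a pass is divided depend neither on its own price nor on that of the general pass. The four rules of \cite{GMS24} satisfy it.

\medskip
\noindent\textbf{Price separability.} If $D$ has a single pass holder, who holds pass $\sigma$, then $R(D)/\pi^\sigma$ does not change when $\pi^\sigma$ or $\pi^0$ changes.

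\section{Axiomatic characterizations}

The proofs in this section rely on the lemmas of Appendix A. We begin with partitions. All four earlier rules satisfy consortia consistency, and this already prevents them from being plan neutral.

\begin{proposition}\label{prop}
No rule on $\mathcal D^{\rm part}$ satisfies composition, dummy, plan neutrality and consortia consistency.
\end{proposition}

\begin{proof}
Let $P_1=\{1,2\}$ and $P_2=\{3,4\}$. Let the individual prices be $1,2,2,1$, and let $\pi^1=\pi^2=\frac52$ and $\pi^0=3$. For both $\{1,3\}$ and $\{2,4\}$, the general pass and the two individual passes are cheapest plans. By the first three axioms, $P_1$ receives $1$ from a general pass used to visit $\{1,3\}$, and $2$ from one used to visit $\{2,4\}$. These two problems have the same reduced problem, which contradicts consortia consistency.
\end{proof}

\begin{theorem}\label{thm1}
A rule on $\mathcal D^{\rm part}$ satisfies composition, dummy, price separability and plan neutrality if and only if it is the effective-price rule. This rule also satisfies discount solidarity and splitting-proofness of museums.
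\end{theorem}

\begin{proof}
We first check that $R^*$ has these properties. For a partition, $c(V)=\min\{\pi^0,\sum_t w_t(V)\}$. For $i\in V\cap P_k$, let
$$
x_i(V)=\pi^{-i}\,\min\Big\{1,\frac{\pi^k}{\pi^-(V\cap P_k)}\Big\}\,\min\Big\{1,\frac{\pi^0}{\sum_t w_t(V)}\Big\}.
$$
These numbers add up to $c(V)$ and do not increase with $V$. So $x$ is a PMAS, and substitution shows that $R^*=R^x$. Lemma \ref{lem:rule} gives composition, dummy and discount solidarity, and hence plan neutrality. Price separability is immediate from the formula for $R^*$. Splitting a museum leaves every sum $\pi^-(M_a\cap P_t)$ unchanged for holders of general and consortium passes, which gives splitting-proofness.

Conversely, let $R$ satisfy the four axioms. By composition, it suffices to consider a problem $D$ with one pass holder. Let $W$ be the set she visits.
\begin{itemize}
\item[(i)] If she holds an individual pass, dummy gives $R(D)=R^*(D)$.
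\item[(ii)] Suppose that she holds the pass of $P_k$. As $R$ and $R^*$ are both price separable, we may assume that $\pi^k=\pi^0=\pi^-(W)$. Then $D$ and the plan made of individual passes are both cheapest for $W$. By plan neutrality, composition and (i), $R_i(D)=\pi^{-i}=R^*_i(D)$ for each $i\in W$.
\item[(iii)] Suppose that she holds the general pass. We may now assume that $\pi^0=\sum_t w_t(W)$. Let $D'$ be the plan for $W$ that uses, in each visited consortium, the cheaper of the consortium pass and the individual passes. Both $D$ and $D'$ are cheapest. By composition, (i) and (ii), $R(D')=R^*(D')$. Since both rules are plan neutral, $R(D)=R^*(D)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The four axioms that characterize $R^*$ are independent. Each rule below differs from $R^*$ and satisfies all of them except the one named.
\begin{itemize}
\item[(a)] Composition: divide $E$ in proportion to the museums' numbers of visits.
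\item[(b)] Dummy: divide $E$ equally among all museums.
\item[(c)] Price separability: divide the pass of $a$ as $R^*$ does if $\pi^{\sigma(a)}=c(M_a)$, and equally within $M_a$ otherwise. This rule is plan neutral because every holder in a cheapest plan is of the first kind.
\item[(d)] Plan neutrality: any of the four rules of \cite{GMS24}.
\end{itemize}
\end{remark}

We now allow consortia to overlap.

\begin{theorem}\label{thm2}
For any market structure $P$ on $M$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $P$ contains no triangle, path or clasp.
\item[(b)] Some rule on $\mathcal D(M,P)$ satisfies composition, dummy and plan neutrality.
\item[(c)] Some rule on $\mathcal D(M,P)$ satisfies composition, dummy and discount solidarity.
\item[(d)] For all prices $\pi$, the covering game of $(M,P,\pi)$ has a PMAS.
\end{itemize}
Moreover, on the class of all problems with an admissible structure, some rule satisfies composition, dummy, discount solidarity and splitting-proofness of museums.
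\end{theorem}

\begin{proof}
We first show that (a) implies (d), (c) and (b), and we prove the last assertion.

The \emph{type} of museum $i$ is the set $\{t\in\{0,\dots,s\}:i\in P_t\}$. Consider the set system whose points are the types that occur, and in which pass $t\in\{0,\dots,s\}$ consists of the types containing $t$. The points of a pattern have distinct types, and no set of a pattern contains all of its points. Hence this system is admissible if and only if $P$ is. Let $\kappa$ and $\mu$ be its cost function and its price bounds, as defined before Lemma \ref{lem:scheme}. Let $f$ be a scheme given by that lemma. We fix one such $f$ for each set of types and each list $(\pi^0,\dots,\pi^s)$.

For $V\subseteq M$ and a type $\alpha$, let $q_\alpha(V)$ be the sum of the individual prices of the museums of type $\alpha$ in $V$, and let $p_\alpha(V)=\min\{q_\alpha(V),\mu_\alpha\}$. Then
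$$
c(V)=\kappa(q(V))=\kappa(p(V)).
$$
The first equality restates the definition of $c$. The second holds because a type $\alpha$ left uncovered can always be covered at the additional cost $\mu_\alpha$. For $i\in V$ of type $\alpha$, define
$$
x_i(V)=\pi^{-i}\,\frac{p_\alpha(V)}{q_\alpha(V)}\,f_\alpha(p(V)).
$$
These numbers add up to $\sum_\alpha p_\alpha(V)f_\alpha(p(V))=c(V)$. The last two factors are non-negative and do not increase with $V$. So $x$ is a non-negative PMAS, and (d) holds. By Lemma \ref{lem:rule}, the rule $R^x$ gives (c), and therefore (b).

Splitting a museum does not change the set of types, so it preserves admissibility and $f$. Nor does it change $q(M_a)$ for a holder of a general or consortium pass. Each individual pass goes entirely to its museum. Hence $R^x$ is splitting-proof.

It remains to show that each of (b) and (d) implies (a). Fix any prices. Under (b), let $x(V)$ be the allocation common to the cheapest plans for $V$. Under (d), let $x$ be a PMAS. In both cases $x(V)$ vanishes outside $V$ and has sum $c(V)$. Furthermore, for disjoint non-empty sets $V$ and $W$,
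\begin{equation}\label{eq:add}
c(V\cup W)=c(V)+c(W)\quad\Longrightarrow\quad x(V\cup W)=x(V)+x(W).
\end{equation}
Under (b), this follows by pooling cheapest plans for $V$ and $W$. Under (d), we have $x(V\cup W)\le x(V)+x(W)$, and both sides have the same sum.

Suppose that $P$ contains a pattern, and choose one consortium for each of its sets. Give this consortium price $1$ if the set has two elements, and price $2$ if it has four. Give price $1$ to all individual passes and price $4$ to all remaining passes. Call $i\in V$ \emph{detachable} from $V$ if $c(V)=c(V\setminus\{i\})+1$. In that case \eqref{eq:add} gives $x_i(V)=1$, and $x_j(V)=x_j(V\setminus\{i\})$ for $j\ne i$. We write $123$ for $\{1,2,3\}$, and so on.
\begin{itemize}
\item[(i)] \emph{Triangle.} We have $c(123)=2$, and each pair costs $1$. All three museums are detachable from $123$, so $x(123)$ has sum $3$, a contradiction.
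\item[(ii)] \emph{Path.} We have $c(123)=c(234)=2$ and $c(12)=c(23)=c(34)=1$. Museums 1 and 3 are detachable from $123$, so $x_3(23)=x_3(123)=1$. By symmetry, $x_2(23)=1$. This contradicts $c(23)=1$.
\item[(iii)] \emph{Clasp.} No pass of price at most $2$ contains museum 2 together with 5 or 6. Among the passes of price $1$, only the individual one contains 2, and none contains both 3 and 4. It follows that
$$
c(2346)=c(2345)=3,\qquad c(234)=c(246)=c(346)=c(345)=2 .
$$
Museums 2, 3 and 6 are detachable from $2346$, so $x_2(234)=x_3(234)=1$. The same argument, after the relabeling $i\mapsto 7-i$, gives $x_4(345)=x_5(345)=1$. As 2 and 5 are detachable from $2345$, all four museums receive $1$ in $x(2345)$. This contradicts $c(2345)=3$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
We note three respects in which Theorem \ref{thm2} is tight.
\begin{itemize}
\item[(a)] No pattern can be dropped, because each one, viewed as a structure, contains neither of the others. The triangle has too few museums. The path has too few for a clasp, and two of its three sets are disjoint. The clasp has no three pairwise incomparable sets.
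\item[(b)] Without composition or without dummy, the equivalence of (a) and (b) fails. The first two rules of Remark 1 are plan neutral on every structure.
\item[(c)] The impossibility does not depend on overpriced passes. Replacing each $\pi^\sigma$ by $c(P_\sigma)$ leaves $c$ unchanged, and the argument uses only $c$. So it also holds at prices where no pass is undercut by a combination of others.
\end{itemize}
\end{remark}

\section{Final remarks}

Under composition and dummy, plan neutrality restricts the choice of a rule when consortia are disjoint, and it restricts the market structure itself when they overlap. An authority that approves a new joint pass can check for three small patterns. If none appears, a plan neutral rule exists whatever prices are set later. The rule we construct for overlapping consortia depends on choices made during an induction, and we do not claim that it is unique. A structure that is not admissible may still allow a plan neutral rule at particular prices.

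The effective-price rule lies between two known proposals. If no consortium pass would save money for the holder of a general pass, it divides her payment in proportion to individual prices, as does the $p$-Shapley rule of \cite{BM15}. If the pass of every consortium she visits would save her money, it divides her payment as the proportional-proportional rule of \cite{GMS24} does.

Statement (d) of Theorem \ref{thm2} connects the problem with the literature on population monotonicity, also called cross-monotonicity. \cite{S90} showed that submodular cost games have a PMAS. This does not account for our result: if two consortia intersect without being nested, the covering game fails to be submodular at some prices. Nor is an empty core the obstacle. The sets of the path, and those of the clasp in the order $2,1,3,4,6,5$, are intervals. Their covering programs therefore have integral optima, and the games have non-empty cores at all prices (\citealp{DIN99}). For unrestricted set systems, \cite{IMM08} showed that cross-monotonic schemes may recover only a vanishing fraction of the cost. \cite{GKLRS15} obtained approximate schemes for other problems in which players can be served individually.

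Exact characterizations are known for several games on graphs, including coloring games (\citealp{HMN14}) and matching games (\citealp{XF21}). The closest to ours is due to \cite{XFD20}. They proved that the unit-cost vertex cover game of a graph has a PMAS if and only if the graph has no subgraph that is a 3-cycle, a 4-cycle or a path with four edges. If edges are read as museums and vertices as consortia, this says that there is no triangle or path, and our cases (i) and (ii) adapt their argument. Theorem \ref{thm2} allows arbitrary sets and arbitrary prices. Its positive part also covers set cover games without individual or general passes, since these can be priced prohibitively. Our proof that the clasp is an obstruction does use individual passes.

\section*{Appendix A. Lemmas}

\begin{lemma}\label{lem:rule}
If $x$ is a non-negative PMAS of each covering game under consideration, then $R^x$ satisfies composition, dummy and discount solidarity.
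\end{lemma}

\begin{proof}
Composition and dummy are immediate. Let $D$ be a plan for $V$ and let $i\in V$. Exactly one holder $a$ visits $i$, and $\pi^{\sigma(a)}\ge c(M_a)$. Hence $R^x_i(D)\ge x_i(M_a)\ge x_i(V)$. If $D$ is cheapest, both $R^x(D)$ and $x(V)$ have sum $c(V)$, and so they are equal.
\end{proof}

The rest of the appendix concerns \emph{set systems}. A set system is a finite set $M$ of \emph{points} with a finite list $\mathcal H$ of subsets, called \emph{passes}. Repeated and empty passes are allowed. Admissibility is defined as in Section 2. It is preserved by deleting passes, and by \emph{restricting} to a subset of $M$, that is, intersecting every pass with it. A set \emph{misses} another if they are disjoint.

\begin{lemma}\label{lem:patterns}
In an admissible system, let $F$ and $Y$ be passes, $u\in F\setminus Y$ and $z\in Y\setminus F$.
\begin{itemize}
\item[(a)] Every pass that contains $u$ and $z$ contains $F$ or $Y$. Consequently, for each pass $A$, the sets $A\cap X$, where $X$ ranges over the passes not contained in $A$, form a chain under inclusion.
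\item[(b)] If passes $A$ and $B$ both contain $u$ and $z$, with $F\not\subseteq A$ and $Y\not\subseteq B$, then $A\subseteq B\cup Y$ or $B\subseteq A\cup F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $A$ contains $u$ and $z$ but neither $F$ nor $Y$. If some $v\in F\cap Y$ lies outside $A$, the three passes form a triangle on $u,z,v$. Otherwise, for $v\in F\setminus A$ and $y\in Y\setminus A$, they form a path on $v,u,z,y$.

(b) By (a), $Y\subseteq A$ and $F\subseteq B$. If both inclusions fail, choose points
$$
1\in F\setminus A,\quad 2\in B\setminus(A\cup F),\quad 3=u,\quad 4=z,\quad 5\in A\setminus(B\cup Y),\quad 6\in Y\setminus B .
$$
They are distinct, and $F,B,Y,A$ form a clasp on them.
\end{proof}

We use two standard notions from hypergraph theory. A \emph{module} is a set $U\subseteq M$ such that every pass contains $U$, is contained in $U$, or misses $U$. A \emph{nest point} is a point such that the passes containing it form a chain.

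Now let $S$ be a non-empty set contained in some pass, and call the passes that contain $S$ its \emph{caps}. Let $L\subseteq M\setminus S$ have at most one point. We call $(S,L)$ a \emph{reduction} if:
\begin{itemize}
\item[(R1)] every pass that is not a cap is contained in $S\cup L$ or misses it;
\item[(R2)] if a pass misses $S\cup L$, then each cap contains it or misses it;
\item[(R3)] if $L=\{\ell\}$, the passes that contain $\ell$ and are not caps form a non-empty chain.
\end{itemize}

\begin{lemma}\label{lem:structure}
In an admissible system in which some pass has at least two points, one of the following holds.
\begin{itemize}
\item[(i)] There is a module $U$ with $2\le|U|<|M|$.
\item[(ii)] Some pass contains all points but at most one.
\item[(iii)] There is a reduction $(S,L)$ such that $S$ contains no nest point.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that (i) and (ii) fail, so that $|M|\ge4$. Whenever $M$ is split into two non-empty parts, some pass meets both, since otherwise the larger part would be a module as in (i). In particular, every point lies in a pass.

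It suffices to find any reduction $(S,L)$. Indeed, if $S$ contained a nest point, the caps would form a chain with a largest member $A$. By (R1) and (R2), every pass would be contained in $A\cup L$ or miss it. Then $A\cup L=M$, and (ii) would hold.

\medskip
\noindent\emph{Step 1: a minimal closed set.} Call $Z\subseteq M$ \emph{closed} if $X\cap Y\subseteq Z$ whenever $X$ and $Y$ are passes such that $Y\not\subseteq X$ and $Z$ meets $X\setminus Y$. Intersections of closed sets are closed.

Every inclusion-maximal pass $B$ is closed. To see this, let $Y\not\subseteq X$ and let $B$ meet $X\setminus Y$. If $X\subseteq B$, there is nothing to prove. Otherwise $B\not\subseteq X$ by maximality, so $X\cap B$ and $X\cap Y$ are comparable by Lemma \ref{lem:patterns}(a). The first has a point outside $Y$, and hence $X\cap Y\subseteq B$.

Fix a minimal non-empty closed set $Z$. It is contained in every maximal pass that it meets, and there is at least one. Call a pass \emph{full} if it contains $Z$, and \emph{partial} if it meets $Z$ without containing it. As $Z$ is closed,
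\begin{equation}\label{eq:full}
\text{if $A$ is full and $Y$ is not, then $Y\subseteq A$ or $A\cap Y\subseteq Z$.}
\end{equation}
Join two points of $M\setminus Z$ if they lie in a common pass that is not full, and call the connected components \emph{cells}. A pass that is not full meets at most one cell. By \eqref{eq:full}, a full pass is the union of $Z$ and some cells.

If there is no partial pass, $(Z,\varnothing)$ is a reduction by \eqref{eq:full}. From now on we assume that there is one.

\medskip
\noindent\emph{Step 2: arms.} An \emph{arm} is a cell that meets some partial pass and misses some full pass. The partial passes that meet an arm are its \emph{bridges}. Two partial passes \emph{clash} if their intersections with $Z$ are incomparable. Two arms are \emph{opposed} if a bridge of one clashes with a bridge of the other.

\smallskip
\noindent\textbf{Claim 1.} \emph{Bridges of the same arm do not clash. A full pass contains at least one of any two opposed arms. No three arms are pairwise opposed.}

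If a full pass $A$ misses an arm, each bridge $F$ of that arm satisfies $F\not\subseteq A$ and $A\cap F=Z\cap F$. So the first statement follows from Lemma \ref{lem:patterns}(a). By the same lemma, a full pass contains one of any two clashing bridges, and therefore its arm. Finally, given three pairwise opposed arms, choose for each a full pass that misses it. This pass contains the other two arms. Taking one point from each arm, we obtain a triangle.

\smallskip
\noindent\textbf{Claim 2.} \emph{For each partial pass $F$ there are a pass $X\supsetneq F$, a partial pass $Y\not\subseteq X$, and points $u,z\in X\cap Z$ with $u\in F\setminus Y$ and $z\in Y\setminus F$. If $X$ is full, $Y$ is a bridge of an arm that $X$ misses.}

By minimality of $Z$, the set $F\cap Z$ is not closed. So there are passes $X$ and $Y\not\subseteq X$, a point $u\in F\cap Z$ in $X\setminus Y$, and a point $z\in X\cap Y$ outside $F\cap Z$. As $Z$ is closed, $z\in Z$, and hence $z\notin F$. Thus $Y$ is partial, and Lemma \ref{lem:patterns}(a) gives $F\subsetneq X$. If $X$ is full, a point of $Y\setminus X$ lies in a cell that $X$ misses. This proves the claim.

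If $F$ is a maximal partial pass, or a maximal bridge of a given arm, then the pass $X$ of Claim 2 must be full. Therefore \emph{arms exist, and every arm is opposed to some other arm.}

\smallskip
\noindent\textbf{Claim 3.} \emph{Let $F$ and $Y$ clash, and let $X$ be a partial pass that contains $F\cap Z$ but neither $F$ nor $Y$. Then $X$ clashes with $Y$.}

Take $u,z\in Z$ with $u\in F\setminus Y$ and $z\in Y\setminus F$. Then $u\in X$, and so $z\notin X$ by Lemma \ref{lem:patterns}(a).

\smallskip
\noindent\textbf{Claim 4.} \emph{If $L$ and $L'$ are opposed arms, every other arm is opposed to $L$ or to $L'$.}

Suppose that another arm $K$ is opposed to neither. Let $X$ and $X'$ be clashing bridges of $L$ and $L'$. Let $F$ be a bridge of $K$ that clashes with a bridge $Y$ of an arm $K'$. Then $K'\notin\{L,L'\}$. The set $F\cap Z$ is comparable with the two incomparable sets $X\cap Z$ and $X'\cap Z$, so it contains both or is contained in both. The first case is excluded by Lemma \ref{lem:patterns}(a), because $F$ contains neither $X$ nor $X'$. In the second case, Claim 3 shows that $X$ and $X'$ both clash with $Y$. Then $L,L',K'$ are pairwise opposed, contrary to Claim 1.

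\medskip
\noindent\emph{Step 3: an arm with one point.} A \emph{pair} $(A,L)$ consists of an arm $L$ and a full pass $A$ that misses it. Its \emph{span} is $A\cup L$. If $(A,L)$ and $(B,L')$ are pairs, and $F$ and $Y$ are clashing bridges of $L$ and $L'$ respectively, Lemma \ref{lem:patterns}(b) gives
\begin{equation}\label{eq:span}
A\subseteq B\cup Y\qquad\text{or}\qquad B\subseteq A\cup F .
\end{equation}
Here $L\subseteq B$ and $L'\subseteq A$ by Claim 1. Hence \emph{pairs with opposed arms have comparable spans.} Call an arm \emph{solid} if each of its bridges contains it.

\smallskip
\noindent\textbf{Claim 5.} \emph{Let $(A,L)$ be a pair with $L$ not solid. Then there are a pair $(B,L')$ with $A\cup L\subseteq B\cup L'$, and clashing bridges $F$ of $L$ and $Y$ of $L'$, such that $L\not\subseteq F$ and $L'\subseteq Y$.}

Let $F$ be maximal among the bridges of $L$ that do not contain $L$, and take $X,Y,u,z$ from Claim 2. The pass $X$ is full or is a larger bridge of $L$, and in both cases $L\subseteq X$. Thus $X\not\subseteq A\cup F$, and Lemma \ref{lem:patterns}(b), applied to $A$ and $X$, gives $A\subseteq X\cup Y$.

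If $X$ is full, let $B=X$ and let $L'$ be the arm of $Y$. Then $A\cup L\subseteq B\cup L'$. The arm $L'$ is opposed to $L$, so it lies in $A$. As it misses $X$, it lies in $Y$.

If $X$ is a bridge of $L$, then $A\setminus Z\subseteq Y$. Let $L'$ be an arm opposed to $L$. Then $L'\subseteq A\setminus Z\subseteq Y$, so $Y$ is a bridge of $L'$ and $A=Z\cup L'$. Any full pass $B$ that misses $L'$ contains $L$, and so $A\cup L\subseteq B\cup L'$. This proves the claim.

\smallskip
\noindent\textbf{Claim 6.} \emph{Some pair whose span has maximum size has a solid arm.}

Suppose not, and let $(A,L)$ have a span of maximum size. Take $(B,L')$, $F$ and $Y$ from Claim 5. The span of $(B,L')$ also has maximum size, so $L'$ is not solid. A second application of Claim 5 gives clashing bridges $F'$ of $L'$ and $Y'$ of an arm $L''$, with $L'\not\subseteq F'$ and $L''\subseteq Y'$.

The bridges $F$ and $F'$ do not clash. Otherwise \eqref{eq:span} would give $A\subseteq B\cup F'$ or $B\subseteq A\cup F$, and hence $L'\subseteq F'$ or $L\subseteq F$. Next, $Y\not\subseteq F'$ and $F'\cap Y$ meets $L'$. As $Z$ is closed, it cannot meet $F'\setminus Y$, that is, $F'\cap Z\subseteq Y$. Since $F\cap Z\not\subseteq Y$, we have $F\cap Z\not\subseteq F'$, and therefore $F'\cap Z\subseteq F$.

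Now $F$ does not contain $F'$, which meets another arm. Nor does it contain $Y'$, because $F$ contains no whole arm. By Claim 3, $F$ clashes with $Y'$. So $L,L',L''$ are distinct and pairwise opposed, contrary to Claim 1. This proves the claim.

\smallskip
Fix a pair $(A,L)$ as in Claim 6. A pass that meets $L$ contains it if the pass is full or partial, and is contained in it otherwise. So $L$ is a module. As (i) fails, $L=\{\ell\}$ for some point $\ell$.

\medskip
\noindent\emph{Step 4: the reduction.} By comparability of spans and the choice of $(A,L)$, every pair whose arm is opposed to $L$ has its span contained in $A\cup L$. Among these pairs, choose $(B,L')$ with a span $T=B\cup L'$ of maximum size. Note that $\ell\in B$. Let $S$ be the union of $T\setminus L$ and all the arms opposed to $L$.

By Claim 1, $Z\subseteq S\subseteq A$. The arms opposed to $L'$ lie in $B$, so by Claim 4 the set $S\cup L$ contains every arm. It is the union of $Z$ and some cells.

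To verify (R1), let $X$ be a pass. If $X$ misses $Z$, it meets at most one cell, so it is contained in $S\cup L$ or misses it. If $X$ is partial, the cell that it meets, if any, is an arm or lies in every full pass, including $B$. So $X\subseteq S\cup L$. If $X$ is full, there are three cases.
\begin{itemize}
\item $X$ misses $L$. Then $X\cup L$ is comparable with $T$, and $X$ contains every arm opposed to $L$. So $X\subseteq T$ or $S\subseteq X$.
\item $X$ contains $L$ and misses $L'$. Then $(X,L')$ is a pair, so $X\subseteq A\cup L$. Thus $X$ and $B$ both contain $\ell$ and lie in $A\cup\{\ell\}$, and Lemma \ref{lem:patterns}(a) shows that they are comparable. By the choice of $(B,L')$, we get $X\subseteq B$.
\item $X$ contains $L$ and $L'$. Again $A\cap X$ and $A\cap B=B\setminus L$ are comparable. Only the first contains $L'$, and so $T\subseteq X$. If $X$ missed an arm $L''$ opposed to $L$, the pair $(X,L'')$ would have a span larger than $T$. Hence $S\subseteq X$.
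\end{itemize}
In each case $X$ is a cap or is contained in $S\cup L$, and (R1) follows.

Caps are full, so (R2) follows from \eqref{eq:full}. Finally, a bridge of $L$ contains $\ell$ and is not a cap. By (R1), all passes with these two properties lie in $A\cup\{\ell\}$, and so they form a chain by Lemma \ref{lem:patterns}(a). This is (R3).
\end{proof}

Now give each pass a positive price, and write $\pi(\mathcal F)$ for the total price of a sublist $\mathcal F$ of $\mathcal H$. For $p\in\mathbb R^M_+$, define the \emph{cost function}
$$
\kappa(p)=\min_{\mathcal F\subseteq\mathcal H}\Big\{\pi(\mathcal F)+\sum_{i\notin\bigcup\mathcal F}p_i\Big\}.
$$
It is continuous and non-decreasing. We write $p_W$ for the restriction of $p$ to $W$, extended by zeros when necessary. Thus $\kappa(p_W)$ is the cost function of the system restricted to $W$.

The \emph{price bound} $\mu_i$ is the lowest price of a pass that contains $i$, or $+\infty$ if there is none. The \emph{box} of the system is the set of $p\in\mathbb R^M_+$ with $p_i\le\mu_i$ for all $i$. A \emph{scheme} is a map $f$ from the box to $[0,1]^M$ such that each $f_i$ is non-increasing in every coordinate and
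$$
\sum_{i\in M}p_if_i(p)=\kappa(p)\qquad\text{for all $p$ in the box.}
$$
Theorem \ref{thm2} uses the next lemma with $Q=\varnothing$. The stronger statement is needed for the induction.

\begin{lemma}\label{lem:scheme}
Consider an admissible system with any positive prices. Let $Q$ be a set of nest points, no two of which lie in a common pass. Then there is a scheme $f$ such that $f_i\equiv1$ for each $i\in Q$.
\end{lemma}

\begin{proof}
We use induction on $|M|+|\mathcal H|$. If no pass has two points, then $\kappa(p)=\sum_ip_i$ on the box, and $f\equiv1$ works. Otherwise, one of the cases of Lemma \ref{lem:structure} holds.

\medskip
\noindent\emph{Case (i).} Let $U$ be the module, and choose $u\in U$, with $u\in Q$ if $Q$ meets $U$. The \emph{inner} system is the restriction to $U$. The \emph{outer} system is obtained by deleting the passes contained in $U$ and then restricting to $M'=(M\setminus U)\cup\{u\}$. By induction, they have schemes $g$ and $h$, equal to $1$ on $Q\cap U$ and on $Q\cap M'$ respectively.

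For $p$ in the box, let $p'_u=\kappa(p_U)$ and $p'_i=p_i$ for $i\notin U$. The vector $p'$ is non-decreasing in $p$. Every pass that meets $U$ and is not contained in it covers all of $U$. Hence $p'$ lies in the outer box. For the same reason, the outer cost of $p'$ is $\kappa(p)$: either such a pass is bought, or $U$ is served separately, at cost $\kappa(p_U)$ at best. The required scheme is
$$
f_i(p)=g_i(p_U)\,h_u(p')\quad\text{for } i\in U,\qquad f_i(p)=h_i(p')\quad\text{for } i\notin U .
$$

\noindent\emph{Cases (ii) and (iii).} In case (iii) we are given a reduction $(S,L)$ with $Q\cap S=\varnothing$. In case (ii), let $S$ be a pass of maximum size. Let $L=M\setminus S$ if this is a point that lies in some pass, and $L=\varnothing$ otherwise. The caps are then the copies of $S$. Conditions (R1) and (R2) are trivial, and (R3) follows from Lemma \ref{lem:patterns}(a). In this case $Q\cap S$ has at most one point. We call it $b$ if it exists, and we put $p_b=0$ whenever $Q\cap S=\varnothing$.

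\medskip
\noindent\emph{Step 1: two smaller systems.} Let $G=M\setminus S$. By induction, the restriction to $G$ has a scheme $h$ equal to $1$ on $Q\cap G$.

The second system has point set $S\cup L$, and its passes are those contained in $S\cup L$ that are not caps. Let $\kappa_1$ be its cost function. The points of $L\cup(Q\cap S)$ are nest points of this system. If $L=\{\ell\}$ and $b$ exists, no pass contains both. Such a pass would be comparable with the pass $S$, because $b$ is a nest point, and so it would be larger than $S$. By induction, the second system has a scheme $g$ equal to $1$ on $L\cup(Q\cap S)$.

If $L=\{\ell\}$, let $\bar t$ be the price bound of $\ell$ in the second system, which is finite by (R3). If $L=\varnothing$, put $\bar t=p_\ell=0$ and ignore the argument $t$ of $\kappa_1$ and $g$ below. Let $p$ lie in the original box. Deleting passes does not lower price bounds, so $p_\ell\le\bar t$, and $(p_S,t)$ lies in the box of the second system for each $t\in[0,\bar t\,]$. Define
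$$
\Delta(p_S,t)=\kappa_1(p_S,t)-t=\sum_{i\in S}p_i\,g_i(p_S,t).
$$
The first expression shows that $\Delta$ is continuous, and non-decreasing in $p_S$. The second shows that it is non-negative, and non-increasing in $t$.

\medskip
\noindent\emph{Step 2: splitting the cost.} Let $\kappa_0$ be the cost function of the original system with the caps deleted. Join two points of $G$ if they lie in a common pass that is not a cap, and call the components \emph{blocks}. By (R1), $L$ is a block if it is non-empty. By (R1) and (R2), each cap contains or misses each block. Since $\kappa_0(p_L)=p_\ell$, we have
$$
\kappa_0(p_G)=\sum_{W\text{ block}}\kappa_0(p_W),\qquad \kappa_0(p)=\kappa_0(p_G)+\Delta(p_S,p_\ell).
$$
If at least one cap must be bought, the least cost, for both $p$ and $p_G$, is $\kappa_0(p_G)+\gamma(p_G)$, where
$$
\gamma(p_G)=\min_{\mathcal F}\Big\{\pi(\mathcal F)-\sum_{\text{blocks }W\subseteq\bigcup\mathcal F}\kappa_0(p_W)\Big\}
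$$
and $\mathcal F$ ranges over the non-empty lists of caps. Hence
$$
\kappa(p)=\kappa_0(p_G)+\min\{\Delta(p_S,p_\ell),\gamma(p_G)\},\qquad \kappa(p_G)=\kappa_0(p_G)+\min\{0,\gamma(p_G)\}.
$$
Let $\beta=\max\{0,\gamma\}$, which is non-increasing in $p_G$. As $\Delta\ge0$, we obtain
\begin{equation}\label{eq:split}
\kappa(p)=\kappa(p_G)+\min\{\Delta(p_S,p_\ell),\ \beta(p_G)\}.
\end{equation}
In case (ii), $\beta$ is the lowest price of a copy of $S$. So $\beta(p_G)\ge p_b$ in both cases.

\medskip
\noindent\emph{Step 3: the scheme.} The points of $G$ share the first term of \eqref{eq:split} according to $h$. To bring the total for $S$ down to the second term, we treat $p_\ell$ as if it were larger than it is. We rescale only when this is not enough.

Let $t(p)$ be the least $t\in[p_\ell,\bar t\,]$ with $\Delta(p_S,t)\le\beta(p_G)$, and let $t(p)=\bar t$ if there is none. The set of such $t$ shrinks as $p$ grows, so $t(p)$ is non-decreasing. Let
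$$
v(p)=\beta(p_G)-p_b,\qquad e(p)=\max\{0,\ \Delta(p_S,\bar t\,)-\beta(p_G)\}.
$$
Both are non-negative, $v$ is non-increasing, and $e$ is non-decreasing. Put $\lambda(p)=1$ if $e(p)=0$, and $\lambda(p)=v(p)/(v(p)+e(p))$ otherwise. Then $\lambda$ is non-increasing, with values in $[0,1]$. Define
$$
f_i(p)=\begin{cases}
h_i(p_G)&\text{if } i\in G,\\
1&\text{if } i\in S\cap Q,\\
\lambda(p)\,g_i(p_S,t(p))&\text{if } i\in S\setminus Q.
\end{cases}
$$
Each $f_i$ is non-increasing with values in $[0,1]$, and $f_i\equiv1$ for $i\in Q$.

If $e(p)=0$, then $\sum_{i\in S}p_if_i(p)=\Delta(p_S,t(p))$. By continuity of $\Delta$, this equals the minimum in \eqref{eq:split}. If $e(p)>0$, then $t(p)=\bar t$ and $\Delta(p_S,\bar t\,)-p_b=v(p)+e(p)$. Therefore
$$
\sum_{i\in S}p_if_i(p)=p_b+\lambda(p)\big(v(p)+e(p)\big)=\beta(p_G).
$$
This is again the minimum in \eqref{eq:split}, because $\Delta(p_S,p_\ell)\ge\Delta(p_S,\bar t\,)>\beta(p_G)$. Adding $\sum_{i\in G}p_if_i(p)=\kappa(p_G)$, we conclude that $f$ is a scheme.
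\end{proof}

\end{document}
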